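\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\title{Sharp exponents for the region of validity of reduced models of a
controlled cubic heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced models in optimal control, such as those obtained by proper orthogonal
decomposition (POD), are usually trusted only for a limited range of controls.
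We determine how their dimension has to grow with this range for the equation
$\partial_t y-\Delta y+y^3=F(x)u(t)$ on a bounded domain in dimension $d\le3$,
with zero initial and boundary values. For every bounded actuator $F$, a
localized simplified Newton method yields a space of dimension at most
$R^{d/3+o(1)}$ whose Galerkin model meets a fixed tolerance for all controls
with $|u|\le R$. For some continuous $F$, no linear space achieves a smaller
exponent. In the worst case over bounded actuators, the optimal $L^2$-gain of
the error of an $n$-dimensional model is $n^{-1/d+o(1)}$, which is the rate of
modal truncation.

Smoothness does not remove the obstruction. Every actuator that is $C^2$ and
nonconstant on some cube requires dimension at least $cR^{1/6}$. On an interval
this exponent is exact for nonconstant $C^2$ actuators whose zeros are simple.
In contrast, if the domain consists of finitely many axis-parallel boxes on
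which $F$ is constant, then there are Galerkin models whose error has
$L^2$-gain at most $C\exp(-cn^{1/(2d)})$, for controls of any size and
uniformly in the time horizon.
\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) replaces the state space of a partial
differential equation by a small subspace that is computed from snapshots
\cite{KV}. In an optimization loop the control changes, and the subspace may
cease to represent the state. The usual remedy is to recompute it
\cite{AH,AFS}. In model predictive control one would rather compute it once, as
Ghiglieri and Ulbrich \cite{GU} do with impulse responses. Manns and Ulbrich
\cite{MU} identify impulse responses with the first step of a simplified Newton
method. They add the snapshots of a second step in order to enlarge the set of
controls for which the model is accurate. Their estimates contain the error of
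the Newton iterate, which is known to be small only near the linearization
point. This leaves open how large the set can be made with a given number of
basis vectors, and whether one small model can serve all controls.

For linear systems the question does not arise. Balanced truncation bounds the
$L^2$-gain of the error, that is, the ratio of the error to the norm of the
input, by a tail of the Hankel singular values \cite{Glover}. Unger and Gugercin
\cite{UG} identify these values with Kolmogorov widths. Opmeer \cite{Opmeer}
shows that they decay like $\exp(-c\sqrt n)$ for parabolic systems with finitely
many inputs and outputs and control and observation operators that are not too
unbounded. The dimension therefore grows at most like the squared logarithm of
the control amplitude.

Less is known for nonlinear systems. Besselink et al.\ \cite{BWSN} obtain gain
bounds for finite-dimensional systems that admit incremental Gramians. Cohen and
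DeVore \cite{CD} show that holomorphic maps preserve algebraic width decay up to
a fixed loss in the exponent. Zuyev, Feng, and Benner \cite{ZFB} estimate widths
of reachable sets by those of the admissible controls. Slow width decay is
mostly associated with transport and waves \cite{OR,GrU,HPU}. We are not aware
of earlier matching bounds on the dependence of the reduced dimension on the
control amplitude for a semilinear parabolic equation.

We study the guiding example of \cite{MU}, the heat equation with cubic damping
and one scalar control. It has no transport term and its flow is a contraction,
so one might expect it to behave like the linear equation. We show that this
depends on the actuator, and that smooth actuators can be much worse than
discontinuous ones.

\subsection{Contribution}

Let $d\le3$ and let the initial state be zero. We write $n(R,\varepsilon)$ for
the least dimension of a Galerkin model whose error in $L^2(0,T;H_0^1)$ is at
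most $\varepsilon\in(0,1]$ for all controls with $|u|\le R$. We write $\gamma_n$
for the optimal $L^2$-gain of this error among models of dimension $n$.
\begin{enumerate}
\item For every bounded actuator and fixed $\varepsilon$ we have
$n(R,\varepsilon)\le R^{d/3+o(1)}$ and $\gamma_n\le n^{-1/d+o(1)}$. Both
exponents are attained by a continuous actuator. Along sequences they are
attained by a Baire-generic one (Corollary~\ref{cor:modal} and
Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For $s$-H\"older actuators that vanish on the boundary, $0<s\le1$, the
worst-case growth is $R^{d/(3+s)+o(1)}$. On unions of axis-parallel boxes the
worst-case gain is $n^{-(1+s)/d+o(1)}$ (the same theorems and
Corollary~\ref{cor:holder}).
\item If the actuator is $C^2$ and nonconstant on some cube, then
$n(R,\varepsilon)\ge cR^{1/6}$ for large $R$, and $\gamma_n\ge cn^{-7/2}$. For
nonconstant $C^2$ actuators on $[0,1]$ whose zeros are simple, such as
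$\sin\pi x$, we have $n(R,\varepsilon)=R^{1/6+o(1)}$
(Theorems~\ref{thm:interval} and~\ref{thm:front}).
\item If the domain consists of finitely many axis-parallel boxes on which the
actuator is constant, then $\gamma_n\le C\exp(-cn^{1/(2d)})$ uniformly in $T$.
For a given Tikhonov parameter, one model is then nearly optimal for all
tracking targets and all control constraints (Theorem~\ref{thm:global} and
Corollary~\ref{cor:ocp}).
\end{enumerate}
The lower bounds concern best approximation. They apply to every way of choosing
snapshots and to every reduced model whose states lie in a fixed linear space.

Several tools are borrowed. The alternation of products and impulse responses is
from \cite{MU}. Local approximation spaces on oversampled patches are due to
Babu\v{s}ka and Lipton \cite{BL} and, for linear parabolic problems, to
Schleu{\ss} and Smetana \cite{SS}. The generation of new directions by short
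large controls goes back to Agrachev and Sarychev \cite{AS}, and we use the
scaling of \cite{GHM,Nersesyan}. We also use Keller--Osserman barriers
\cite{Keller,Osserman}, Bernstein's technique for derivative bounds, and
geometric meshes from robust $hp$ approximation \cite{Melenk}.

\subsection{Structure of the paper}

Section~\ref{sec:example} fixes the setting, and Section~\ref{sec:galerkin}
estimates the Galerkin error uniformly in the amplitude. The upper bounds on
$n(R,\varepsilon)$ are derived in Section~\ref{sec:newton} and the lower bounds
in Section~\ref{sec:lower}. Section~\ref{sec:global} treats piecewise constant
actuators, and Section~\ref{sec:ocp} applies the result to optimal control.
Section~\ref{sec:conclusion} lists what remains open.

\section{Guiding example}\label{sec:example}

The following assumption holds throughout.

\begin{assumption}
The set $\Omega\subset\R^d$, $d\in\{1,2,3\}$, is a bounded domain, $0<T<\infty$,
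and $F\in L^\infty(\Omega)$.
\end{assumption}

For $u\in L^2(0,T)$ we consider
\begin{equation}\label{eq:state}
\partial_t y-\Delta y+y^3=Fu\ \text{ in }(0,T)\times\Omega,\qquad
y|_{\partial\Omega}=0,\qquad y(0)=0.
\end{equation}
Positive coefficients in front of $\Delta y$ and $y^3$, as in \cite{MU}, can be
removed by rescaling $t$, $y$, and $u$.

We set $H=L^2(\Omega)$ and $W=H_0^1(\Omega)$ with $\|v\|_W=\|\nabla v\|_H$. The
norm of $L^p((0,T)\times\Omega)$ is $\|\cdot\|_p$. The Dirichlet heat semigroup
is $S(t)$. The Dirichlet eigenvalues satisfy $\lambda_j\ge cj^{2/d}$ by domain
monotonicity. We write $Q_\rho(x_0)=x_0+(-\rho,\rho)^d$ and omit the center when
it is clear. We put $\mathcal F^0=L^\infty(\Omega)$. For $0<s\le1$, the class
$\mathcal F^s$ consists of the functions whose extension by zero is $s$-H\"older
continuous on $\R^d$.

\subsection{Measures of validity}

For a finite-dimensional space $X\subset W$, the Galerkin solution
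$y_X:[0,T]\to X$ is defined by $y_X(0)=0$ and
\[
(\partial_t y_X,v)_H+(y_X,v)_W+(y_X^3,v)_H=(Fu,v)_H\quad\text{for all }v\in X.
\]
With $\err(X,u)=\|y-y_X\|_{L^2(0,T;W)}$ we define
\begin{align*}
n(R,\varepsilon)&=\min\{\dim X:\ \err(X,u)\le\varepsilon
\text{ whenever }\|u\|_{L^\infty}\le R\},\\
\gamma_n&=\inf_{\dim X\le n}\ \sup_{u\ne0}\ \frac{\err(X,u)}{\|u\|_{L^2(0,T)}}.
\end{align*}

Both $y$ and $y_X$ are forced gradient flows of a convex energy, so they exist
and are unique \cite{Brezis}. Let $U=\|F\|_H\|u\|_{L^2(0,T)}$. Testing with the
time derivatives, with $y^3$, and with $y$ gives
\begin{equation}\label{eq:energy}
\|\partial_t y\|_2,\ \|\partial_t y_X\|_2,\ \|y\|_6^3\le U,\qquad
\|y\|_2+\|\nabla y\|_2+\|\Delta y\|_2\le C(\Omega)U.
\end{equation}
If $\tilde y$ and $\tilde y_X$ belong to another actuator $\tilde F$, then
monotonicity gives
\begin{equation}\label{eq:lipF}
\|\nabla(y-\tilde y)\|_2,\ \|\nabla(y_X-\tilde y_X)\|_2
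\le\|F-\tilde F\|_{W^*}\|u\|_{L^2(0,T)}.
\end{equation}
For $|u|\le R$, the maximum principle gives $|y|\le(R\|F\|_{L^\infty})^{1/3}$.

\subsection{A local comparison principle}

Let $u$ be bounded, and let $v$ be a bounded function with residual
$r[v]=\partial_tv-\Delta v+v^3-Fu$. By Kato's inequality, $z=|y-v|$ satisfies
\begin{equation}\label{eq:kato}
\partial_tz-\Delta z+qz\le|r[v]|,\qquad
q=y^2+yv+v^2\ge\max\{\tfrac34v^2,\tfrac14z^2\}.
\end{equation}
The next lemma bounds such functions without any information from outside a
cube.

\begin{lemma}\label{lem:comp}
Let $z\ge0$ be a bounded weak subsolution of
$\partial_tz-\Delta z+\frac14z^3=g$ in $(t_0,t_1)\times(Q_{2\rho}\cap\Omega)$
that vanishes on $\partial\Omega\cap Q_{2\rho}$. Let $\zeta\ge0$ be a
supersolution with $\zeta(t_0)\ge z(t_0)$. Then $z\le\zeta+12/\rho$ in
$(t_0,t_1)\times(Q_\rho\cap\Omega)$.
\end{lemma}
\begin{proof}
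Let the center be $0$. Each of the $2d$ functions $b=3/(2\rho\pm x_i)$ satisfies
$\Delta b\le\frac14b^3$. The third power is superadditive on $[0,\infty)$, so
adding all of them to $\zeta$ gives a supersolution. It tends to infinity at
$\partial Q_{2\rho}$ and therefore dominates $z$. In $Q_\rho$ the added terms sum
to at most $4d/\rho$.
\end{proof}

\section{Galerkin ansatz}\label{sec:galerkin}

Our approximation spaces will consist of discontinuous functions. A short
smoothing step turns them into Galerkin spaces, with constants that do not depend
on the size of the control.

\begin{lemma}\label{lem:galerkin}
Let $\Pi$ be an orthogonal projection of finite rank in $H$, let $0<\tau\le1$,
and let $X=S(2\tau)\Pi H$. With $\delta=\|S(\tau)(y-\Pi y)\|_2$ it holds that
\[
\err(X,u)^2\le C\big(\tau U^2+\tau^{-3/2}U\delta\big),
\]
where $C$ depends only on $\Omega$.
\end{lemma}
\begin{proof}
Let $e=y-y_X$ and $\eta=y-S(2\tau)\Pi y$. We have $y^3-y_X^3=qe$ with
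$q=3y^2-3ye+e^2\ge0$. The quantity $q(e\eta-e^2)$ is nonpositive where
$|e|\ge|\eta|$, and it is at most $5(y^2+\eta^2)\eta^2$ elsewhere. We test the
difference of the two equations with $e-\eta\in X$ and use \eqref{eq:energy}.
This gives
\begin{equation}\label{eq:gal}
\tfrac12\|\nabla e\|_2^2\le2U\|\eta\|_2+\tfrac12\|\nabla\eta\|_2^2
+5\iint(y^2+\eta^2)\eta^2.
\end{equation}
We split $\eta$ into $\eta_1=y-S(2\tau)y$ and $\eta_2=S(2\tau)(y-\Pi y)$. The
spectral theorem, the contractivity of $S$ on $L^6(\Omega)$, and the embeddings
$W\hookrightarrow L^6(\Omega)\hookrightarrow H$ yield
\begin{align*}
\|\eta_1\|_2&\le C\tau U,&\|\nabla\eta_1\|_2^2&\le C\tau U^2,&
\|\eta_1\|_6&\le2\|y\|_6,\\
\|\eta_2\|_2&\le\delta,&\|\nabla\eta_2\|_2^2&\le\delta^2/\tau,&
\|\eta_2\|_6&\le C\tau^{-1/2}\|y\|_6.
\end{align*}
By H\"older's inequality, the integral in \eqref{eq:gal} is at most
$C\sum_i(\|y\|_6^2+\|\eta_i\|_6^2)\|\eta_i\|_6\|\eta_i\|_2$. The claim follows
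from $\|y\|_6^3\le U$ and $\delta\le CU$.
\end{proof}

\begin{corollary}\label{cor:modal}
For $n\ge2$ we have $\gamma_n\le C(\Omega)\|F\|_H(\log n)^{1/2}n^{-1/d}$. This
bound holds for the span of the first $n$ Dirichlet eigenfunctions.
\end{corollary}
\begin{proof}
Let $\Pi$ project onto this span and let $\lambda=\lambda_{n+1}$. Then $X=\Pi H$
and $\delta\le Ce^{-\tau\lambda}U$. We take $\tau=3\lambda^{-1}\log\lambda$ for
large $n$ and $\tau=1$ otherwise.
\end{proof}

\section{Localized simplified Newton method}\label{sec:newton}

On a small cube we replace $F$ by a constant $F_0$ and linearize at the solution
of
\begin{equation}\label{eq:ode}
\bar y'+\bar y^3=F_0u,\qquad\bar y(0)=0.
\end{equation}
The difference $z=y-\bar y$ solves
\begin{equation}\label{eq:newton}
(\partial_t-\Delta+3\bar y^2)z=(F-F_0)u-3\bar yz^2-z^3=:G(z).
\end{equation}
The simplified Newton method is the fixed point iteration for \eqref{eq:newton}.
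In \cite{MU} the linearization point is constant in time. Here it is constant in
space and depends on $u$. The propagator of the left-hand side is then a scalar
multiple of the heat semigroup, so the impulse responses span spaces that do not
depend on $u$.

\subsection{Subspace approximation on a cube}

Let $K\ge1$, $\eta\in(0,1]$, and a large number $\Lambda$ be given. We put
\[
L=\log\Lambda,\qquad\tau=K^{-2}\Lambda^{-\eta/2},\qquad r=L\sqrt\tau,
\]
and tile $\R^d$ by cubic cells $P$ of side $r$. Let $P^*$ be the intersection of
$\Omega$ with the concentric open cube of side $3r$, and let $S_P$ be the
Dirichlet heat semigroup of $P^*$. We cover $[\tau e^{-L^2},\tau]$ by $O(L^2)$
intervals $[\sigma,2\sigma]$ with $\sigma\ge\tau e^{-L^2}$. In each of them we
take $\lceil2L^2\rceil$ Chebyshev nodes as \emph{snapshot times}.

\begin{algorithm}[Local basis computation]\label{alg}
Start with the constant functions $X_0(P)$. For $j=0,1,\dots$, let $X_{j+1}(P)$
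be spanned by the restrictions to $P\cap\Omega$ of
\begin{enumerate}
\item the constants and the Dirichlet eigenfunctions of $P^*$ with eigenvalue at
most $L^2/\tau$;
\item the impulse responses $S_P(t)g$ at the snapshot times. Here $g$ is
$F-F_0$, or a product of two or three elements of $X_j(P')$, extended by zero,
where $P'$ is $P$ or one of its neighbors.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prp:local}
Let $A\ge1$, $\Lambda\ge2$, $R\le\Lambda$, and $1\le K\le\Lambda$. Let
$|F_0|\le\|F\|_{L^\infty}$, with $F_0=0$ unless $Q_{2/K}\subset\Omega$. Assume
that $|y-\bar y|\le AK$ in $(0,T)\times(Q_{2/K}\cap\Omega)$ for all $|u|\le R$.
Then there is a space $Y\subset L^\infty(Q_{1/K}\cap\Omega)$ with
\[
\dim Y\le C\Lambda^\eta,\qquad
\dist_{L^\infty(Q_{1/K}\cap\Omega)}(y(t),Y)\le C\Lambda^{-9}
\]
for all $t$ and all $|u|\le R$. The constant depends only on $A$, $\eta$, and
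$\|F\|_{L^\infty}$.
\end{proposition}
\begin{proof}
We may assume that $\Lambda$ is large, since otherwise $Y=\{0\}$ will do. We
call a quantity \emph{negligible} if it is $O(e^{-cL^2})$ for some $c>0$. This
property survives multiplication by fixed powers of $\Lambda$.

Extend $u$, $y$, and $\bar y$ by zero to negative times, and put
$E(t,s)=\exp(-3\int_{t-s}^t\bar y^2)\le1$. Let $P$ be a cell that lies in
$Q_{2/K}$ together with its neighbors. On $P\cap\Omega$, up to a negligible term,
\begin{equation}\label{eq:duhamel}
z(t)=E(t,\tau)S_P(\tau)z(t-\tau)+\int_0^\tau E(t,s)S_P(s)G(z)(t-s)\dd s.
\end{equation}
Indeed, the difference of the two sides solves the homogeneous equation in $P^*$
with zero data at time $t-\tau$. Its lateral values are bounded by $AK$ and
vanish except on the faces of the cube of side $3r$. It is therefore at most
$CKe^{-r^2/(4\tau)}$ on $P$.

We use the bound $\|S_P(t)\|_{L^2\to L^\infty}\le Ct^{-d/4}$. It shows that the
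eigenfunctions with eigenvalue above $L^2/\tau$ contribute at most
$C\tau^{-d/4}e^{-L^2/2}r^{d/2}K$ to the first term of \eqref{eq:duhamel}, which
is negligible. By domain monotonicity there are at most $CL^{2d}$ other
eigenfunctions.

For $s\in[\sigma,2\sigma]$ the spectral theorem gives
$\|\partial_s^pS_P(s)\|_{L^2\to L^\infty}\le C\sigma^{-d/4}p!\,(2/\sigma)^p$. The
nodal polynomial of $p$ Chebyshev nodes in this interval is bounded by
$2(\sigma/4)^p$. Interpolation at these nodes thus reproduces $S_P(s)g$ in
$L^\infty$ up to $C\sigma^{-d/4}r^{d/2}2^{-p}\|g\|_{L^\infty}$. For
$p=\lceil2L^2\rceil$ this is a negligible multiple of $\|g\|_{L^\infty}$. The
range $s<\tau e^{-L^2}$ contributes a negligible term to \eqref{eq:duhamel}.

Let $e_j$ be the supremum of $\dist_{L^\infty}(z(t),X_j(P))$ over all $t$, all
$|u|\le R$, and all cells $P\subset Q_{2/K-jr}$. Then $e_0\le AK$. Suppose that
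$e_j\le AK$, and let $z_j(t)$ be a cellwise best approximation of $z(t)$. Then
$G(z_j)$ is a linear combination of the functions $g$ in Algorithm~\ref{alg}, it
is bounded by $C\Lambda^3$, and
\[
|G(z)-G(z_j)|\le C(K|\bar y|+K^2)e_j.
\]
The factor $|\bar y|$ may be much larger than $K$. It is absorbed by the damping,
because
\[
\int_0^\tau E(t,s)|\bar y(t-s)|\dd s
\le\sqrt\tau\Big(\int_0^\tau E(t,s)^2\bar y(t-s)^2\dd s\Big)^{1/2}
\le\sqrt{\tau/6}.
\]
The distance to a subspace is a seminorm, so \eqref{eq:duhamel} yields
\[
e_{j+1}\le C(K\sqrt\tau+K^2\tau)e_j+Ce^{-cL^2}
\le C\Lambda^{-\eta/4}e_j+Ce^{-cL^2}.
\]
In particular $e_{j+1}\le AK$. After $J=\lceil40/\eta\rceil$ steps we have
$e_J\le C\Lambda^{-9}$.

Let $Y$ be the direct sum of the spaces $X_J(P)$ over the cells that meet
$Q_{1/K}$. These cells lie in $Q_{2/K-Jr}$ because $Kr\to0$ as
$\Lambda\to\infty$. There are at most $C(Kr)^{-d}\le C\Lambda^{3\eta/4}$ of them.
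One step of the algorithm raises the largest local dimension from $D$ to at most
$CL^6D^3$. Hence $\dim X_J(P)\le CL^C$ and $\dim Y\le C\Lambda^\eta$. Since $Y$
contains the constants, it approximates $y$ as well as it approximates $z$.
\end{proof}

\subsection{Bounds on the reduced dimension}

\begin{theorem}\label{thm:upper}
Let $0\le s\le1$ and $F\in\mathcal F^s$. For every $\eta>0$ there is $C$ such
that
\[
n(R,\varepsilon)\le CR^{d/(3+s)}(R/\varepsilon)^\eta
\quad\text{for all }R\ge1,\ 0<\varepsilon\le1.
\]
\end{theorem}
\begin{proof}
We may take $\eta\le1$. Let $K=R^{1/(3+s)}$ and $\Lambda=C_1R/\varepsilon$, where
$C_1\ge2$ is fixed below. We cover $\Omega$ by at most $CK^d$ cubes
$Q_{1/K}(x_0)$. We choose $F_0=F(x_0)$ if $s>0$ and $Q_{4/K}(x_0)\subset\Omega$,
and $F_0=0$ otherwise. In both cases $|F-F_0|\le CK^{-s}$ on $Q_{4/K}\cap\Omega$,
and so $|r[\bar y]|\le CK^3$ there. By \eqref{eq:kato} and Lemma~\ref{lem:comp}
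with a constant $\zeta$, we have $|y-\bar y|\le CK$ on $Q_{2/K}\cap\Omega$.

We restrict the spaces of Proposition~\ref{prp:local} to the pieces of a
partition subordinate to the cover. The orthogonal projection $\Pi$ onto their
sum has rank at most $CK^d\Lambda^\eta$, and $\|y-\Pi y\|_2\le C\Lambda^{-9}$. We
apply Lemma~\ref{lem:galerkin} with $\tau=\Lambda^{-4}$ and $U\le C\Lambda$. It
gives $\err(X,u)\le C/\Lambda$, which is at most $\varepsilon$ if $C_1$ is large.
\end{proof}

On an interval, a second derivative of $F$ gives a better exponent.

\begin{theorem}\label{thm:interval}
Let $\Omega=(0,1)$, and let $F\in C^2([0,1])$ have only simple zeros in $[0,1]$,
if any. For every $\eta>0$ there is $C$ such that
$n(R,\varepsilon)\le CR^{1/6}(R/\varepsilon)^\eta$ for all $R\ge1$ and
$0<\varepsilon\le1$.
\end{theorem}
\begin{proof}
Let $M=R^{1/3}$, and let $\rho$ be the distance from $x_0$ to the finite set
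$\{0,1\}\cup\{F=0\}$. Then $|F(x_0)|\ge c\rho$. Let $C_2$ be a large constant.
The points with $\rho<C_2/M$ are covered by boundedly many intervals on which
Proposition~\ref{prp:local} applies with $K=M$ and $F_0=0$.

If $\rho\ge C_2/M$, we take $K=(M/\rho)^{1/2}$, $F_0=F(x_0)$, and $\theta=F/F_0$.
Then $Q_{4/K}(x_0)\subset\Omega$. On this interval
$|\theta-1|\le C/(K\rho)\le\frac12$ and $|\theta''|\le C/\rho$. Since
$|\bar y|\le CM$ and $M/\rho=K^2$, the function $v=\theta\bar y$ satisfies
\[
|v-\bar y|\le CK,\qquad
|r[v]|=|-\theta''\bar y+(\theta^3-\theta)\bar y^3|\le CK^2+C_3Kv^2.
\]
By \eqref{eq:kato}, the function $(|y-v|-2C_3K)_+$ is a subsolution as in
Lemma~\ref{lem:comp} with $g=CK^2$. Hence $|y-\bar y|\le CK$ on $Q_{2/K}(x_0)$,
and Proposition~\ref{prp:local} applies.

Among these points, those with $\rho\in[2^{-i-1},2^{-i}]$ are covered by at most
$C(2^{-i}M)^{1/2}$ intervals $Q_{1/K}(x_0)$. The total number of intervals is at
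most $CM^{1/2}$. We conclude as in Theorem~\ref{thm:upper}.
\end{proof}

\section{Lower bounds for arbitrary subspaces}\label{sec:lower}

We bound the best approximation error
\[
\err_*(X,u)=\|\dist_W(y(\cdot),X)\|_{L^2(0,T)}\le\err(X,u)
\]
from below. We use a version of the classical averaging argument for widths in
Hilbert spaces; see \cite{Pinkus}.

\begin{lemma}\label{lem:trace}
Let $\chi_1,\dots,\chi_N$ be orthonormal in a Hilbert space, and let
$\|v_j\|\le B$ and $|(v_j,\chi_j)|\ge\delta$ for all $j$. Then every subspace $X$
of dimension $n$ satisfies
$\frac1N\sum_j\dist(v_j,X)\ge\delta-B\sqrt{n/N}$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $X$. Then
$\delta\le\dist(v_j,X)+B\|\Pi\chi_j\|$ and $\sum_j\|\Pi\chi_j\|^2\le n$.
\end{proof}

\subsection{Smooth actuators}

Heating, cooling, and then switching off produces a thin front along a level set
of $F$. The time of switching off selects the level.

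\begin{theorem}\label{thm:front}
Let $F$ be $C^2$ and nonconstant on some open cube in $\Omega$. There is $c>0$
with the following property. For all large $R$ and every $X$ with
$\dim X\le cR^{1/6}$, there is a control with values in $\{R,-R,0\}$ and two
switches such that
\[
\|u\|_{L^2}\le\sqrt2R^{2/3},\qquad\err_*(X,u)\ge cR^{1/12}.
\]
In particular, $n(R,\varepsilon)\ge cR^{1/6}$ for $\varepsilon\le1$ and large
$R$, and $\gamma_n\ge c'n^{-7/2}$ for some $c'>0$.
\end{theorem}
\begin{proof}
We may relabel the axes and change the signs of $F$ and $u$. We may thus assume
that $F\ge c$ and $|\partial_1F|\ge c$ on a cube $Q_{2\rho}\subset\Omega$ on whose
closure $F$ is $C^2$.

For $f>0$ let $Y(\sigma,f)$ solve $\partial_\sigma Y+Y^3=f\hat u$ with $Y(0,f)=0$,
where $\hat u=1$ on $(0,1)$ and $\hat u=-1$ afterward. The solution is positive
until it vanishes at a time $\sigma(f)\in(1,2)$, which depends continuously on
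$f$. The function $Z=\partial_fY-Y/f$ solves $\partial_\sigma Z=-3Y^2Z-2Y^3/f$
with $Z(0)=0$. Hence $\partial_fY(\sigma(f),f)<0$. After shrinking the cube, we
have $-C\le\partial_fY(\sigma(f_0),f)\le-c$ for all $f_0,f\in F(Q_{2\rho})$.

Let $M=R^{1/3}$ and $t_0=\sigma(f_0)/M^2$. We put $u(t)=R\hat u(M^2t)$ for
$t<t_0$ and $u(t)=0$ afterward. The solution $v$ of $\partial_tv+v^3=Fu$,
$v(0)=0$, equals $MY(M^2t,F)$ for $t\le t_0$, and
\[
v(t_0+t)=p\,(1+2tp^2)^{-1/2},\qquad p=MY(\sigma(f_0),F).
\]
On $Q_{2\rho}$ we have $|p|\le CM|F-f_0|$, $|\partial_1p|\ge cM$, and
$|\nabla p|+|\Delta p|\le CM$. With $\omega_t=(1+2tp^2)^{-3/2}$ this gives, at
time $t_0+t$,
\[
\partial_1v=\omega_t\,\partial_1p,\qquad
|\Delta v|\le C(M+M^2\sqrt t)\,\omega_t,\qquad
\|\omega_t\|_{L^2(Q_{2\rho})}\le C(M\sqrt t)^{-1/2}.
\]
Before time $t_0$ we have $|\Delta v|\le CM$.

Let $\theta\in(0,1)$ be small, let $h=(\theta M)^{-1/2}$, and let
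$t\in[\theta/M,2\theta/M]$. Until $\theta$ is fixed, constants do not depend on
it, provided that $M$ is large in terms of $\theta$. We have $r[v]=-\Delta v$. We
apply Lemma~\ref{lem:comp}, taking for $\zeta$ the heat potential of
$1_{Q_{2\rho}}|\Delta v|$ in $\R^d$. At time $t_0+t$ we obtain
\begin{equation}\label{eq:fronterr}
\|y-v\|_{L^2(Q_\rho)}\le C+\int_0^{t_0+t}\|\Delta v\|_{L^2(Q_{2\rho})}
\le C(1+\theta^{5/4}M^{1/4})\le C\theta^2Mh^{3/2}.
\end{equation}

We choose $N\ge c/h$ values $f_j\in F(Q_{\rho/4})$ at mutual distance at least
$2h$. Let $\psi_j$ be the $L^2$-normalization of $\chi\,\psi((F-f_j)/h)$. Here
$\psi\ge0$ is a fixed smooth bump in $(-1,1)$, and $\chi\ge0$ is a smooth cutoff
in $Q_\rho$ that equals $1$ on $Q_{\rho/2}$. The $\psi_j$ have disjoint supports,
$\int\psi_j\ge ch^{1/2}$, and $\|\partial_1\psi_j\|_H\le C/h$. Thus the map
$\mathcal Tz=((\partial_1z,\psi_j)_H)_j\in\R^N$ satisfies
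\[
|\mathcal Tz|\le\min\{\|\partial_1z\|_{L^2(Q_\rho)},\,
Ch^{-1}\|z\|_{L^2(Q_\rho)}\}.
\]
For $f_0=f_j$ we have $\omega_t\ge c$ on the support of $\psi_j$. Hence
$|\mathcal Tv|\le CMh^{1/2}$ and $|(\mathcal Tv)_j|\ge cMh^{1/2}$. By
\eqref{eq:fronterr}, the same bounds with other constants hold for $\mathcal Ty$
once $\theta$ is fixed small enough.

Let $\dim X\le cN$ with a small $c$. Lemma~\ref{lem:trace}, applied to
$\mathcal TX$, shows that the average over $j$ of $\dist_W(y(t_0+t),X)$ is at
least $cMh^{1/2}$. After integration over $t$, one of the $N$ controls has
$\err_*(X,u)\ge c(Mh)^{1/2}\ge cR^{1/12}$. Finally, $N\ge cR^{1/6}$. The bound on
$\gamma_n$ follows by taking $R=Cn^6$.
\end{proof}

\subsection{Polynomials of the actuator}

The rest of this section shows that Theorem~\ref{thm:upper} and
Corollary~\ref{cor:modal} have the optimal exponents. The first step is to add a
polynomial of $F$ to the state at polynomial cost and with almost no damping.

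In the Banach algebra $\mathcal B=C^4([1,2])$ we consider
\begin{equation}\label{eq:ensemble}
Y'=-Y^3+fu,
\end{equation}
where $f$ is the identity function. We call $g\in\mathcal B$ \emph{accessible} if
there is $C$ with the following property. For all $\Lambda\ge C$ and
$|\alpha|\le\Lambda$ there is a control $|u|\le\Lambda^C$ on an interval $(0,t_1)$
with $t_1\le1/\Lambda$ such that every solution with $\|Y(0)\|\le\Lambda$
satisfies
\[
\|Y(t_1)-Y(0)-\alpha g\|+\int_0^{t_1}\|Y\|^2\dd t\le1/\Lambda.
\]
We refer to this control as a \emph{shift by $\alpha g$ with parameter
$\Lambda$}. The next lemma is a quantitative form of the saturation argument in
\cite{GHM,Nersesyan}.

\begin{lemma}\label{lem:access}
Every odd polynomial in $f$ is accessible.
\end{lemma}
\begin{proof}
The control $u=\alpha\Lambda^5$ on $(0,\Lambda^{-5})$ shows that $f$ is
accessible. Concatenating two shifts with parameter $\Lambda^2$ shows that the
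accessible functions form a vector space.

Let $g$ be accessible, and let $\lambda=\pm\Lambda^5$ with $\lambda\alpha\le0$. We
shift by $\lambda g$, apply $u=0$ for the time
$|\alpha|/|\lambda|^3\le\Lambda^{-14}$, and shift by $-\lambda g$. Both shifts
have parameter $\Lambda^6$. Between them, $Z=Y-\lambda g$ solves
$Z'=-\lambda^3g^3+O(\Lambda^{11})$ as long as $\|Z\|=O(\Lambda)$. This bound
therefore persists, and $Z$ changes by $\alpha g^3+O(\Lambda^{-3})$. The integral
of $\|Y\|^2$ over this interval is $O(\Lambda^{-4})$. Hence $g^3$ is accessible.
By polarization, so is every product of three accessible functions.
\end{proof}

\subsection{Testing a word that is stored in the actuator}

The difference of two trajectories solves a heat equation with an absorption
coefficient of order $y^2$. By Lemma~\ref{lem:access}, the control can make this
coefficient large on selected level sets of $F$. We arrange such sets like the
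gates of a sequence of canal locks.

Fix an integer $m\ge1$ and $\beta\in(0,1]$, and let $\mathcal A=\{0,1\}^m$. Choose
distinct numbers $f(a,\pi)\in(1,1+\beta/2)$ for $a\in\mathcal A$ and
$\pi\in\{0,1\}$. For a word $\mathbf a=(a_1,\dots,a_k)\in\mathcal A^k$, consider
the step function of $x_1$ that equals
\[
\begin{cases}
f(a_i,i\bmod2)&\text{if }|x_1-(2i-1)|<\frac12,\quad1\le i\le k
\quad(\text{\emph{gate} }i),\\
1+\beta&\text{if }x_1\ge2k-\frac12,\\
1&\text{otherwise}.
\end{cases}
\]
Let $F_{\mathbf a}$ be its convolution with a standard mollifier of radius
$k^{-7}$, regarded as a function on $\R^d$.

\begin{proposition}\label{prp:lock}
There are an absolute constant $c_1\in(0,1)$ and constants $k_0,C$, depending on
$m$ and $\beta$, such that the following holds for $k\ge k_0$. For every tuple
$\mathbf A=(A_1,\dots,A_k)$ of subsets of $\mathcal A$ there are two controls
$u_{\mathbf A},\tilde u_{\mathbf A}$, bounded by $k^C$, on an interval
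$(0,t_{\mathbf A})$ with $2\le t_{\mathbf A}\le4k$. Whenever
$Q_{4k^2}(0)\subset\Omega$ and $F=F_{\mathbf a}$ on this cube, the difference
$w=\tilde y-y$ of their states satisfies
\[
c_1^k\le w\le4\quad\text{if }a_i\in A_i\text{ for all }i,\qquad
|w|\le e^{-k^2}\quad\text{otherwise},
\]
on $[t_{\mathbf A}-1,t_{\mathbf A}]\times Q_{1/8}(0)$. The controls do not depend
on $\mathbf a$, on $\Omega$, or on $F$ outside the cube.
\end{proposition}
\begin{proof}
\emph{Step 1: the controls.}
For $1\le i\le k$ let $g_i$ be an odd interpolation polynomial that vanishes at
$1$, at $1+\beta$, and at $f(a,i\bmod2)$ for $a\in A_i$, and that equals $1$ at
all other points $f(a,\pi)$. Let $g_{k+1}$ be a multiple of $f((1+\beta)^2-f^2)$
that is at least $1$ on $[1,1+\beta/2]$. These polynomials can be taken from a
finite set that depends only on $m$ and $\beta$.

Let $\vartheta=k^{-50}$. A \emph{cycle} for $g$ consists of a shift by $k^3g$, a
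pause of length $\vartheta$, a shift by $-2k^3g$, another pause of length
$\vartheta$, and a shift by $k^3g$. The shifts have parameter $\vartheta^{-2}$,
and $u=0$ in the pauses. The cycle has length
$t_c\in[2\vartheta,2\vartheta+3\vartheta^2]$. \emph{Phase $i$} consists of
$\lceil2/t_c\rceil$ cycles for $g_i$, so its length lies in $[2,3]$.

On $(0,\vartheta)$ we put $u_{\mathbf A}=0$ and $\tilde u_{\mathbf A}=1/\vartheta$.
Afterward both controls run through the phases $k+1,k,\dots,1$, in this order.

\emph{Step 2: the states.}
Let $Y$ solve \eqref{eq:ensemble} over one cycle with $Y(0)=0$. In the pauses,
$Y=\pm k^3g+O(k^9\vartheta)$ in $\mathcal B$. The leading contributions of the two
pauses to $\int Y$ and $\int Y^3$ cancel. Each shift contributes at most
$\vartheta^2$ to $\int\|Y\|$, by the Cauchy--Schwarz inequality. Therefore
\[
\|Y(t_c)\|+\Big\|\int_0^{t_c}Y\Big\|\le Ck^{15}\vartheta^2,\qquad
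\int_0^{t_c}\|Y\|^2\le Ck^6\vartheta.
\]
Let $v_0=Y(t,F_{\mathbf a})$, so that $\|v_0(t)\|_{C^4}\le Ck^{28}\|Y(t)\|$. We
correct it for diffusion by
\[
v_1(t)=\int_0^t\Delta v_0-\frac t{t_c}E,\qquad
E=v_0(t_c)+\int_0^{t_c}\Delta v_0.
\]
Then $\|E\|_{C^2}\le Ck^{43}\vartheta^2$ and $\|v_1(t)\|_{C^2}\le Ck^{31}\vartheta$.
The function $v=v_0+v_1$ vanishes at both ends of the cycle, and
\[
r[v]=-E/t_c-\Delta v_1+(v^3-v_0^3),\qquad
\int_0^{t_c}\|r[v]\|_{L^\infty(Q_{4k^2})}\le Ck^{43}\vartheta^2.
\]
We concatenate these functions over the $O(k/\vartheta)$ cycles. Since
$y(\vartheta)=0$, Lemma~\ref{lem:comp} with
$\zeta(t)=\int_\vartheta^t\|r[v]\|_{L^\infty}$ gives $|y-v|\le Ck^{-2}$ on
$Q_{2k^2}$. Consequently there is a function $\epsilon(t)$ such that, for large
$k$,
\begin{equation}\label{eq:track}
\big||y|-k^3|g_i(F_{\mathbf a})|\big|\le\epsilon(t)
\ \text{ on }Q_{2k^2}\text{ during phase }i,\qquad\int\epsilon^2\dd t\le1.
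\end{equation}
Indeed, we can take $\epsilon=Ck^{-2}$ in the pauses and $\epsilon=\|Y\|+Ck^3$ in
the shifts. These contribute $O(k^{-3})$ and $O(k^7\vartheta)$ to the integral.

Lemma~\ref{lem:comp}, applied to $|\tilde y-tF_{\mathbf a}/\vartheta|$ on
$(0,\vartheta)$, gives $\frac12\le w(\vartheta)\le3$ on $Q_{2k^2}$. Applied to
$|w|$, it gives $|w|\le4$ on $Q_{k^2}$ at all later times. There $w$ solves
$\partial_tw-\Delta w+qw=0$ with $q=3y^2+3yw+w^2\ge0$. Since
$\frac34y^2\le q\le5y^2+3w^2$, the bound \eqref{eq:track} yields, during phase $i$,
\begin{equation}\label{eq:pot}
\tfrac38k^6g_i(F_{\mathbf a})^2-\epsilon^2\le q
\le10k^6g_i(F_{\mathbf a})^2+10\epsilon^2+48.
\end{equation}

\emph{Step 3: path representation.}
Let $t\in[t_{\mathbf A}-1,t_{\mathbf A}]$ and $x\in Q_{1/8}$. Let $B$ be Brownian
motion with generator $\Delta$ started at $x$, and let $B^1$ be its first
coordinate. The probability that $B$ leaves $Q_{k^2}$ before time $4k$ is
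$O(e^{-ck^3})$. The Feynman--Kac formula, stopped at this exit, gives
\[
w(t,x)=\mathbb E\Big[w(\vartheta,B_{t-\vartheta})
\exp\Big(-\int_0^{t-\vartheta}q(t-\sigma,B_\sigma)\dd\sigma\Big);\
\text{no exit}\Big]+O(e^{-ck^3}).
\]
The path sees the phases in the order $1,\dots,k+1$, each for a time in $[1,3]$.

\emph{Step 4: some $a_i\notin A_i$.}
Outside an event of probability $O(e^{-ck^3})$, the path moves by at most
$\frac14$ in every time interval of length $k^{-3}$. We consider only such paths.
We call gate $j$ \emph{closed} in phase $l$ if $g_l(F_{\mathbf a}(2j-1))=1$. This
is always the case if $l\le k$ and $j-l$ is odd. If $B^1$ touches the center
$2j-1$ of a gate while it is closed, then by \eqref{eq:pot} the exponential weight
is at most $\exp(1-\frac38k^3)$.

Suppose that this does not happen in the phases $1,\dots,k$. Gate $l+1$ is closed
in phase $l$ for $l<k$. By induction, $B^1<2l-1$ at the start of each phase
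$l\le k$. Gate $i$ is closed in phase $i$, so $B^1<2i-1$ still holds at the end of
that phase. If $B^1<2l-1$ at the end of a phase $l<k$, the same inequality holds
at the end of phase $l+1$, in which gate $l$ is closed. It follows that $B^1<2k-1$
at the start of phase $k+1$. The path then spends a time $k^{-3}$ where
$g_{k+1}(F_{\mathbf a})\ge1$, and its weight is again at most
$\exp(1-\frac38k^3)$. Thus $|w(t,x)|\le e^{-k^2}$ for large $k$.

\emph{Step 5: all $a_i\in A_i$.}
The integrand in Step~3 is nonnegative, so we may restrict it to the following
event. In phase $i\le k$, the coordinate $B^1$ stays in $(2i-\frac94,2i+\frac14)$
and ends within $\frac18$ of $2i$. In phase $k+1$ it stays within $\frac14$ of
$2k$. Given the earlier conditions, each of these has probability at least an
absolute constant $c_0>0$.

On the interval of phase $i$, the function $g_i(F_{\mathbf a})$ vanishes outside a
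set of length at most $4k^{-7}$. The expected time that $B^1$ spends in this set
during the phase is $O(k^{-7})$. Since $e^{-\xi}\ge1-\xi$, the factor
$\exp(-10k^6\int g_i(F_{\mathbf a})^2)$ reduces $c_0$ by $O(1/k)$ at most. By the
Markov property and \eqref{eq:pot}, for large $k$,
\[
w(t,x)\ge\tfrac12e^{-10-192k}(c_0/2)^{k+1}-O(e^{-ck^3})\ge c_1^k.\qedhere
\]
\end{proof}

\subsection{Optimality of the exponents}

There are $2^{mk}$ words, whereas the loss $c_1^k$ does not depend on $m$. For
large $m$ the loss is therefore a small power of the number of words.

Let $N=2^{mk}$, let $\mathcal Q\subset\Omega$ be a cube of side $\ell$, and let
$K=10k^2\lceil N^{1/d}\rceil/\ell$. Then $\mathcal Q$ contains disjoint cubes
$Q_{5k^2/K}(x_{\mathbf a})$, one for each word $\mathbf a\in\mathcal A^k$. We say
that $F$ \emph{contains a block of height} $\varphi\ne0$ if
\[
F(x)=\varphi F_{\mathbf a}(K(x-x_{\mathbf a}))
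\quad\text{on }Q_{4k^2/K}(x_{\mathbf a})\text{ for every }\mathbf a.
\]

\begin{proposition}\label{prp:block}
There is an absolute constant $c_2\in(0,1)$ with the following property. Let $F$
contain a block with $k\ge k_0(m,\beta,\Omega,T)$, and let $\dim X\le c_2^kN$.
Then there is a control, supported in $[0,4k/K^2]$, such that
\[
|u|\le k^{C(m,\beta)}K^3/|\varphi|,\qquad
\err_*(X,u)\ge c_2^k\,\ell^{d/2}N^{1/d}.
\]
\end{proposition}
\begin{proof}
The substitution $y=K\hat y(K^2t,Kx)$, $F=\varphi\hat F(Kx)$,
$u=K^3\varphi^{-1}\hat u(K^2t)$ preserves \eqref{eq:state}. In the new variables,
Proposition~\ref{prp:lock} applies at all $N$ centers at once. Let $w_{\mathbf A}$
be the difference of the two states that belong to $\mathbf A$.

Let $D_{\mathbf a}=Q_{1/8}(Kx_{\mathbf a})$, and equip
$D=\bigcup_{\mathbf a}D_{\mathbf a}$ with normalized Lebesgue measure. For
$\xi\in\mathcal A^k$ let $\chi_\xi=\prod_i(-1)^{\xi_i\cdot a_i}$ on
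$D_{\mathbf a}$. These $N$ Walsh functions are orthonormal in $L^2(D)$. For
$\sigma\in\{\pm1\}^k$ let $\mathbf A(\xi,\sigma)$ consist of the sets
$A_i=\{a:(-1)^{\xi_i\cdot a}=\sigma_i\}$. For $\theta\in[0,1]$ we define
\[
v_\xi=\sum_\sigma\sigma_1\cdots\sigma_k\,
w_{\mathbf A(\xi,\sigma)}\big(t_{\mathbf A(\xi,\sigma)}-\theta\big).
\]
On $D_{\mathbf a}$, exactly one $\sigma$ satisfies $a_i\in A_i$ for all $i$, and
its sign $\sigma_1\cdots\sigma_k$ equals $\chi_\xi$. The other terms add up to at
most $2^ke^{-k^2}$ in absolute value. Thus $\frac12c_1^k\le\chi_\xi v_\xi\le5$ on
$D$.

Let $n_0=c_1^{2k}N/400$. By Lemma~\ref{lem:trace}, the mean distance of the $v_\xi$
from any subspace of $L^2(D)$ of dimension at most $n_0$ is at least $c_1^k/4$.
Each $v_\xi$ is a signed sum of $2^{k+1}$ states. The mean distance of these
states is therefore at least $2^{-k-3}c_1^k$. We integrate over $\theta$ and undo
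the scaling. For every $X'\subset H$ with $\dim X'\le n_0$, one of the controls
satisfies
\[
\|\dist_H(y(\cdot),X')\|_{L^2(0,T)}
\ge\Big(\frac N{(4K)^d}\Big)^{1/2}2^{-k-3}c_1^k
\ge\Big(\frac\ell{80k^2}\Big)^{d/2}2^{-k-3}c_1^k.
\]

Let $\dim X\le n_0/2$, and let $X'$ be spanned by $X$ and the first
$j=\lfloor n_0/2\rfloor$ Dirichlet eigenfunctions. Then
\[
\dist_W(y,X)\ge\lambda_{j+1}^{1/2}\dist_H(y,X')\ge cn_0^{1/d}\dist_H(y,X').
\]
For large $k$ the claim follows with $c_2=c_1^3/4$.
\end{proof}

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] For every $s\in[0,1]$ there is a continuous, nonnegative
$F\in\mathcal F^s$ with compact support in $\Omega$ such that, for every
$\varepsilon\in(0,1]$,
\[
\lim_{R\to\infty}\frac{\log n(R,\varepsilon)}{\log R}=\frac d{3+s},\qquad
\liminf_{n\to\infty}\frac{\log\gamma_n}{\log n}\ge-\frac{1+s}d.
\]
\item[(ii)] For all $F$ in a residual subset of $C(\overline\Omega)$ and every
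$\varepsilon\in(0,1]$,
\[
\limsup_{R\to\infty}\frac{\log n(R,\varepsilon)}{\log R}=\frac d3,\qquad
\limsup_{n\to\infty}\frac{\log\gamma_n}{\log n}=-\frac1d.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) In a compact subset of $\Omega$ we place disjoint cubes of side
$\ell=c2^{-m}k^{-2}$, one for each pair $(m,k)$. This is possible because the
sides are summable. On each cube we take $\beta=1$,
$\varphi=2^{-m}k^{-8}K^{-s}$, and
\[
F=\varphi\sum_{\mathbf a}\psi_{\mathbf a}\,F_{\mathbf a}(K(\cdot-x_{\mathbf a})).
\]
Here $0\le\psi_{\mathbf a}\le1$ is a cutoff in $Q_{5k^2/K}(x_{\mathbf a})$ that
equals $1$ on $Q_{4k^2/K}(x_{\mathbf a})$ and has gradient $O(K)$. Elsewhere $F=0$.
The summands have disjoint supports, height at most $2\varphi$, and Lipschitz
constant at most $C\varphi k^7K$. Their heights tend to zero and their
$s$-H\"older seminorms are uniformly bounded. Hence $F$ is continuous and belongs
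to $\mathcal F^s$.

Fix $m$ so large that $\mu=\log_2(1/c_2)/m<1/d$, and let $k\to\infty$. Then
$c_2^k=N^{-\mu}$ and $K=N^{1/d+o(1)}$. By Proposition~\ref{prp:block}, for every
$X$ with $\dim X\le N^{1-\mu}$ there is a control with
\begin{equation}\label{eq:exponents}
\|u\|_{L^\infty}\le N^{\frac{3+s}d+o(1)},\qquad
\|u\|_{L^2}\le N^{\frac{2+s}d+o(1)},\qquad
\err_*(X,u)\ge N^{\frac1d-\mu-o(1)}>1.
\end{equation}
Consecutive values of $N$ differ by the fixed factor $2^m$, and $\mu$ can be made
arbitrarily small. This gives both lower bounds. The upper bound is
Theorem~\ref{thm:upper}.

(ii) Let $\mathcal O_j$ be the set of $F\in C(\overline\Omega)$ for which there
are $R\ge j$ and $n\ge\max\{j,R^{d/3-1/j}\}$ with
\[
\inf_{\dim X\le n}\ \sup_{|u|\le R}\err(X,u)>1,\qquad\gamma_n>n^{-1/d-1/j}.
\]
It is open by \eqref{eq:lipF}. Any continuous function is uniformly close to one
that equals a constant $\varphi\ne0$ on some cube in $\Omega$. On this cube we
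replace it by
$\varphi+\varphi\sum_{\mathbf a}\psi_{\mathbf a}
(F_{\mathbf a}(K(\cdot-x_{\mathbf a}))-1)$.
This changes it by at most $\beta|\varphi|$ and creates a block. For fixed
$\beta$, $\varphi$, $\ell$, and $m$, the bounds \eqref{eq:exponents} hold with
$s=0$ as $k\to\infty$. We choose $\beta$ small, then $m$ large, and then $k$ large.
This shows that $\mathcal O_j$ is dense. On $\bigcap_j\mathcal O_j$ the claim
follows from Theorem~\ref{thm:upper} and Corollary~\ref{cor:modal}.
\end{proof}

\begin{remark}
In the worst case over bounded actuators, a model of dimension $n$ can thus be
made valid up to amplitude $n^{3/d+o(1)}$ and no further. If a gain bound for all
controls is required, no selection of snapshots improves on the eigenfunctions of
the Laplacian by a power of $n$.
\end{remark}

\section{Global error bounds for piecewise constant actuators}\label{sec:global}

The fronts of Theorem~\ref{thm:front} need a continuum of actuator values, and the
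blocks of Theorem~\ref{thm:lower} need arbitrarily fine patterns. We now consider
actuators with neither feature.

\begin{assumption}\label{ass:box}
There is an axis-parallel tensor grid such that $\Omega$ is the interior of a
union of $\nu<\infty$ closed grid cells and $F$ is constant on each cell.
\end{assumption}

This includes L-shaped domains with heating on rectangles. Let $I$ be a grid
interval of the first axis. Then $\Omega\cap\{x_1\in I\}=I\times\omega$, and $F$
does not depend on $x_1$ there. For $I=(x_-,x_+)$ we put
$\rho(x_1)=(x_1-x_-)(x_+-x_1)/|I|$. The next lemma shows that the state is
analytic in $x_1$ with a radius that does not depend on the control.

\begin{lemma}\label{lem:analytic}
Let Assumption~\ref{ass:box} hold, let $u$ be bounded, and let $\kappa=1/21$. For
every $m\ge1$, with norms in $L^2((0,T)\times I\times\omega)$,
\[
\Big\|\frac{(\kappa\rho)^m}{m!}\partial_1^my\Big\|\le|I|\,\|\partial_1y\|.
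\]
\end{lemma}
\begin{proof}
Let $\bar y$ solve \eqref{eq:state} on the cross section $\omega$, or
\eqref{eq:ode} with $F_0=F|_I$ if $d=1$. We put $a_0=y-\bar y$ and
$a_m=\partial_1^my/m!$ for $m\ge1$. Difference quotients in $x_1$, Caccioppoli's
inequality, and local boundedness for linear parabolic equations show inductively
that each $a_m$ is bounded and in $L^2(0,T;H^1)$ on $I'\times\omega$ for
$I'\Subset I$. It vanishes at $t=0$ and on $I'\times\partial\omega$. We argue on
$I'$, with its own weight $\rho$, and let $I'$ increase to $I$ at the end.

Let $\mathcal L=\partial_t-\Delta$. For $m\ge1$,
\[
\mathcal La_m+3y^2a_m=-3y\,(a*a)_m-(a*a*a)_m,
\]
where the convolutions run over positive indices only. The control has dropped
out. The state drops out as well if we multiply by $2a_m$ and use Young's
inequality:
\[
\mathcal L(a_m^2)\le-2(\partial_1a_m)^2+\tfrac32(a*a)_m^2+2|a_m(a*a*a)_m|.
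\]
Likewise $\mathcal L(a_0^2)\le-2(\partial_1a_0)^2-\frac12a_0^4$.

Since $|\rho'|\le1$ and $|\rho\rho''|\le\frac12$, we have
\[
\mathcal L(\rho^{2m+2}a_m^2)\le\rho^{2m+2}\big(\mathcal L(a_m^2)
+(\partial_1a_m)^2\big)+17(m+1)^2\rho^{2m}a_m^2.
\]
We set $z_m=\kappa^m\rho^{m+1}|a_m|$ and use $\partial_1a_m=(m+1)a_{m+1}$. This
gives
\begin{equation}\label{eq:bernstein}
\rho^2\mathcal L(z_m^2)\le-441(m+1)^2z_{m+1}^2+17(m+1)^2z_m^2+G_m,
\end{equation}
where $G_0=-\frac12z_0^4$ and $G_m=\frac32(z*z)_m^2+2z_m(z*z*z)_m$ for $m\ge1$.

Let $\Phi_N=\sum_{m=0}^Nz_m^2$ and $D_N=\sum_{m=1}^Nm^2z_m^2$. We claim that
$\Phi_N\le35$ for all $N$. For $m=0$, the right-hand side of \eqref{eq:bernstein}
is negative where $z_0^2>34$. Hence $\Phi_0\le34$ by the weak maximum principle.

Suppose that $\Phi_{N-1}\le35$. For $m\le N$ the convolutions involve only indices
below $N$. Young's convolution inequality therefore gives
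\[
\sum_{m=1}^NG_m\le\frac72\Big(\sum_{m=1}^Nz_m\Big)^2\Phi_{N-1}
\le6D_N\Phi_{N-1}\le210D_N.
\]
We sum \eqref{eq:bernstein} over $0\le m\le N$ and use
$17z_0^2-\frac12z_0^4\le145$. The result is
\[
\rho^2\mathcal L\Phi_N\le(-441+68+210)D_N+145=145-163D_N.
\]
Where $\Phi_N>35$ we have $D_N>1$, so the right-hand side is negative there. The
weak maximum principle proves the claim.

Now we sum \eqref{eq:bernstein} over $1\le m\le N$ only, which gives
\[
\rho^2\mathcal L(\Phi_N-z_0^2)\le441z_1^2-163D_N.
\]
We divide by $\rho^2$ and integrate over space and time. This amounts to testing
the equation for $a_m$ with $2\kappa^{2m}\rho^{2m+2}a_m$. The left-hand side
becomes $\int(\Phi_N-z_0^2)(T)\ge0$. Hence
$\|z_m/\rho\|^2\le3\|z_1/\rho\|^2$ for $1\le m\le N$, which implies the assertion.
\end{proof}

\begin{theorem}\label{thm:global}
Let Assumption~\ref{ass:box} hold. For every integer $p\ge2$ there is a space
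$X\subset W$ with $\dim X\le C\nu p^{2d}$ such that
\[
\err(X,u)\le C\,2^{-p/5}\|F\|_H\|u\|_{L^2(0,T)}\quad\text{for all }u\in L^2(0,T).
\]
The constant depends only on $\Omega$, and the space depends only on $\Omega$, the
grid, and $p$. In particular, $\gamma_n\le C\exp(-cn^{1/(2d)})$ with constants
that do not depend on $T$, and $n(R,\varepsilon)\le C\log^{2d}(2R/\varepsilon)$ for
$R\ge1\ge\varepsilon>0$.
\end{theorem}
\begin{proof}
We split each grid interval $I$ into two end intervals of length $2^{-p}|I|$ and
at most $Cp$ intervals $J$ with $|J|\le\frac12\kappa\min_J\rho$. Let $\Pi_1$ be the
orthogonal projection in $H$ onto the functions that are polynomials of degree
less than $p$ in $x_1$ on each of these intervals.

Let $u$ be bounded. On $J$, Taylor's formula bounds the $L^2$ error by
$|J|^p\|\partial_1^py\|/p!$. On the end intervals we use Poincar\'e's inequality.
With Lemma~\ref{lem:analytic} we obtain
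$\|y-\Pi_1y\|_2\le C2^{-p}\|\partial_1y\|_2$.

We define $\Pi_i$ in the same way for the other axes. These projections commute.
Their product $\Pi$ has rank at most $C\nu p^{2d}$, and
\[
\|y-\Pi y\|_2\le\sum_i\|y-\Pi_iy\|_2\le C2^{-p}U.
\]
By density this holds for all $u\in L^2(0,T)$. Lemma~\ref{lem:galerkin} with
$\tau=2^{-2p/5}$ completes the proof.
\end{proof}

On these domains, the gain exponent in Theorem~\ref{thm:lower}(i) is exact also
for $s>0$.

\begin{corollary}\label{cor:holder}
Let $\Omega$ be as in Assumption~\ref{ass:box}, let $0<s\le1$, and let
$F\in\mathcal F^s$. Then $\gamma_n\le C(\log n)^{2+2s}n^{-(1+s)/d}$ for $n\ge2$.
\end{corollary}
\begin{proof}
We refine the grid to $\nu\le Ch^{-d}$ cells of diameter at most $h$. The cellwise
mean $F_h$ of $F$ satisfies $\|F-F_h\|_{W^*}\le Ch^{1+s}$. We apply
Theorem~\ref{thm:global} to $F_h$ with $p=\lceil10\log_2(1/h)\rceil$ and use
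\eqref{eq:lipF}. This gives gain $Ch^{1+s}$ in dimension at most
$Ch^{-d}\log^{2d}(1/h)$.
\end{proof}

\section{Application in optimal and mixed-integer control}\label{sec:ocp}

For $\alpha>0$ and a target $y_d\in L^2(0,T;H)$, let
\[
J(u)=\tfrac12\|y-y_d\|_2^2+\tfrac\alpha2\|u\|_{L^2(0,T)}^2,
\]
and let $J_X$ be the same functional with $y_X$ in place of $y$.

\begin{corollary}\label{cor:ocp}
Let Assumption~\ref{ass:box} hold, let $X$ be the space of
Theorem~\ref{thm:global}, and let $\theta=C(\Omega)2^{-p/5}\|F\|_H/\sqrt\alpha$.
For every $T$, every $y_d$, and every set $\mathcal U\subset L^2(0,T)$, each global
minimizer $u_X$ of $J_X$ over $\mathcal U$ satisfies
\[
J(u_X)\le(1+\theta)^4\inf_{u\in\mathcal U}J(u).
\]
\end{corollary}
\begin{proof}
The triangle inequality, Poincar\'e's inequality, and Theorem~\ref{thm:global} give
\[
\big|\sqrt{2J(u)}-\sqrt{2J_X(u)}\big|\le\|y-y_X\|_2\le\theta\sqrt\alpha\,\|u\|_{L^2}
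\le\theta\min\big\{\sqrt{2J(u)},\sqrt{2J_X(u)}\big\}.
\]
Hence $J(u_X)\le(1+\theta)^2J_X(u_X)\le(1+\theta)^2J_X(u)\le(1+\theta)^4J(u)$ for
all $u\in\mathcal U$.
\end{proof}

\begin{remark}
The set $\mathcal U$ need not be convex or bounded. The same model therefore
serves an integer-constrained problem, its relaxation, and every node of a
branch-and-bound tree. For smooth nonconstant actuators,
Theorem~\ref{thm:front} shows that three control values and two switches already
force the dimension to grow like a power of the amplitude.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For the cubic heat equation with one input and zero initial state, the locality of
POD models is a property of the equation that no choice of snapshots can remove in
general. In the worst case over bounded actuators, the dimension needed at
amplitude $R$ is $R^{d/3+o(1)}$, and localized simplified Newton snapshots attain
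this exponent. For actuators that are piecewise constant on axis-parallel boxes,
the dimension is polylogarithmic and a single model serves all controls.

Our matching bounds determine exponents only. The constants in
Section~\ref{sec:lower} are large, and we make no claim about the amplitude at
which the asymptotic regime begins. For smooth actuators we have not determined
the exponent of $n(R,\varepsilon)$ when $d\ge2$, or that of $\gamma_n$ in any
dimension. We do not claim that the power $1/(2d)$ in Theorem~\ref{thm:global} is
optimal. The lower bounds do not cover nonlinear trial manifolds or bases that
change along a trajectory.

\end{document}
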